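# Recovering the True Reward from One Deterministic Policy in Generic Continuous-State MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) is usually called ill-posed, because many rewards make the same deterministic policy optimal. We show that this ambiguity is exceptional when the state space is continuous and has dimension $d\ge2$. For almost every system with Gaussian transitions, the optimal policy on any ball where it switches actions determines the entire state reward, among all bounded measurable functions, up to scale and shift. We also give an algorithm that recovers a reward spanned by $k$ features and certifies its own accuracy. After a small random perturbation of an arbitrary MDP on $[-1,1]^d$, it needs polynomially many samples for any switching expert, with only logarithmic dependence on $d$. It never solves the forward problem. Without the perturbation, $2^{d-2}$ samples can be necessary.

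## 1 Introduction

IRL asks for the reward that an observed expert is maximizing [17]. A reward is more useful than a copy of the expert's policy because it explains the behavior and can be optimized again under new dynamics. Both uses require the expert's own reward. Another reward that fits the same policy may prescribe quite different behavior in a new environment.

Dexter, Bello and Honorio [5] gave formal guarantees for IRL with continuous states and unknown dynamics. Their algorithm returns some reward under which a given policy is strictly optimal. This leaves three problems. The returned reward need not resemble the true one. The cost is exponential in the dimension unless the dynamics split into independent blocks, and they ask which other assumptions would avoid this. Finally, with continuous dynamics, a policy can be strictly optimal everywhere only if it never changes its action (Proposition 1). We show that removing the third restriction solves the other two problems for generic dynamics. Wherever the expert switches actions it is exactly indifferent, and each such state gives an equation for the reward.

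We next describe the closest work; see [19] for a survey. Komanduru and Honorio [12, 13] bound the cost of finding a compatible reward in finite MDPs. Kamoutsi et al. [9] compute approximately compatible costs in continuous Lipschitz MDPs. Metelli et al. [16] estimate the whole set of compatible rewards, and Lazzati et al. [14] show that this does not scale to large state spaces. Known identification results for MDPs use an entropy-regularized expert, whose action probabilities reveal value differences at every state [4, 6, 22], or several environments [2, 4, 20, 24]. We use neither.

Decision boundaries identify a linear index in static binary choice [15], and Pokou [18] uses them to reconstruct policies. Generic uniqueness is known for some deterministic inverse problems with continuous controls [8]. Simulating the expert's feature expectations in place of solving the forward problem is also an established idea [1, 3, 10].

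**Contributions.** We prove three main results.

1. *Identification* (Theorem 4). For almost every drift and noise level in dimension $d\ge2$, any small piece of a switching optimal policy determines the reward on all of $\mathbb R^d$. This holds simultaneously for all bounded measurable rewards.
2. *Efficient recovery* (Theorems 6 and 8, Corollary 10). Algorithm 1 recovers the true weights of a linear reward. Its smoothed complexity, in the sense of Spielman and Teng [23], is polynomial for every discount factor. The underlying dynamics need no factorization, low rank or mixing.
3. *A worst-case lower bound* (Theorem 11). Without smoothing, both this task and the task of [5] can require $2^{d-2}$ samples, even with two features and two actions.

To our knowledge, these are the first results that identify a nonparametric reward, or recover a linear one in smoothed polynomial time, from a single deterministic policy with finitely many actions.

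## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_{\min}$ for the least singular value. The notation $\tilde O$ hides logarithms. Throughout, $d\ge2$, $\Omega=[-1,1]^d$, and $\mu$ is the uniform distribution on $\Omega$. All sets and functions are Borel.

**Definition 1.** An MDP consists of a state space $S$ with $\Omega\subseteq S\subseteq\mathbb R^d$, a finite action set $A$, transition laws $P_a(\cdot|s)$, a discount factor $\gamma\in(0,1)$, and a bounded reward $R:S\to\mathbb R$. We set $H=1/(1-\gamma)$.

As in [5, 12, 17], rewards depend only on the state. Otherwise $\mathbf 1\{a=\pi(s)\}$ would explain any policy $\pi$.

**Bellman optimality.** Let $P_af(s)=\int f\,dP_a(\cdot|s)$. For a policy $\pi:S\to A$, let $P_\pi f(s)=P_{\pi(s)}f(s)$. The value of $\pi$ is $(I-\gamma P_\pi)^{-1}R$. The optimal value is the unique bounded solution of
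$$V=R+\gamma\max_aP_aV.\tag{1}$$
An action is *optimal at $s$* if it maximizes $P_aV(s)$. Every bounded $V$ is the optimal value of exactly one reward, given by (1).

**Access.** As in [5], the dynamics are unknown, we may sample from any $P_a(\cdot|s)$, and we may evaluate the expert's optimal policy $\pi$ at any state. Each such operation is one *query*.

**Switching.** The following observation explains why we do not assume a margin.

**Proposition 1.** *Suppose that $S$ is connected and each $P_aV$ is continuous. If $\pi(s)$ is the unique optimal action at every $s$, then $\pi$ is constant.*

Indeed, the sets on which the different actions are uniquely optimal are open and partition $S$. We measure how much a policy switches by
$$p(\pi)=\Pr[\pi(s)\ne\pi(t)],\qquad s,t\sim\mu\text{ independent}.$$

The remaining proofs are in Appendix A.

## 3 Identifying the reward

In this section $S=\mathbb R^d$ and
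$$P_a(\cdot|s)=\mathcal N\big(f_a(s),\,e^{h_a(s)}I\big).$$
The system is described by the map $F=(f_a,h_a)_{a\in A}:\mathbb R^d\to\mathbb R^{\bar d}$, where $\bar d=|A|(d+1)$.

We give "almost every system" the meaning used in the theory of prevalence [7]. Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For an **arbitrary** locally Lipschitz $F^0$ and any $\sigma>0$, let
$$F(s)=F^0(s)+\sigma\sum_{n\ge1}e^{-n^2}\sum_{z\in\mathbb Z^d}\xi_{n,z}\,b(2^ns-z),\tag{2}$$
where the $\xi_{n,z}$ are independent and uniform on $[-1,1]^{\bar d}$. The perturbation is smooth, and it and each of its derivatives are uniformly $O(\sigma)$.

For bounded $V$, let $U_V(u,h)$ be the mean of $V$ under $\mathcal N(u,e^hI)$. At each state, the expert compares Gaussian lotteries by their values $U_V$. The first lemma says that two different value functions rarely agree about indifference. It is a local Gaussian analogue of the uniqueness of expected utility [25].

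**Lemma 2.** *Let $Z_V=\{(x,y)\in\mathbb R^{d+1}\times\mathbb R^{d+1}:U_V(x)=U_V(y)\}$.*

*(a) If $V$ is not a.e. constant, then $Z_V$ is covered by countably many real-analytic submanifolds of codimension $1$.*

*(b) If $1,V,V'$ are linearly independent in $L^\infty$, then $Z_V\cap Z_{V'}$ is covered by countably many of codimension $2$.*

The second lemma transfers these codimensions to the state space. Ordinary transversality treats one submanifold at a time. We need all of them at once, because the competing reward may depend on $F$. Let $\mathcal H^j$ denote $j$-dimensional Hausdorff measure.

**Lemma 3.** *Almost surely, the map (2) satisfies $\mathcal H^{d-q+1}(F^{-1}(M))=0$ for every real-analytic submanifold $M\subset\mathbb R^{\bar d}$ of codimension $q\in\{1,2\}$.*

A switching surface has dimension at least $d-1$, so two different rewards cannot share one.

**Theorem 4.** *Almost surely, the system (2) has the following property. Let $\gamma\in(0,1)$, let $B$ be an open ball, and let $\pi:B\to A$ be not a.e. constant. Let $R,R'$ be bounded rewards, neither a.e. constant. If $\pi(s)$ is optimal under both rewards for a.e. $s\in B$, then*
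$$R'=c_1R+c_0\quad\text{a.e. on }\mathbb R^d,\qquad\text{for some }c_1>0,\ c_0\in\mathbb R.$$

**Remark.** The hypotheses have the following roles. In each example, rewards are obtained from values through (1).

- *Switching.* If one action is uniquely optimal on the closure of $B$, every small change of $V$ preserves the policy on $B$.
- *Dimension.* Take $d=1$, two actions and smooth $F$. Suppose that $(P_1-P_2)V$ has only simple zeros in a closed interval. There are finitely many. If $(P_1-P_2)V_1$ vanishes at all of them, then $V+tV_1$ gives the same policy on the interval for small $t$. The ambiguity is therefore infinite-dimensional.
- *Varying noise level.* Suppose $h_a\equiv0$. For $V=\cos s_1$ and $V'=3\cos s_1+e^4\cos3s_1$, the function $U_{V'}(\cdot,0)$ is a positive multiple of $U_V(\cdot,0)^3$. The two rewards then have the same optimal policies for every drift.

Theorem 4 also shows that passive demonstrations determine the reward in the limit.

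**Corollary 5.** *Take a system (2) satisfying Lemma 3. Let $\mathcal R$ be a uniformly bounded class of rewards, sequentially compact under pointwise convergence. Suppose that no member is a.e. constant or a.e. a positive affine transform of another. Let $\pi$ be optimal for $R\in\mathcal R$ and not a.e. constant on $B$, and let $s_1,s_2,\dots$ be dense in $B$. If $R_n\in\mathcal R$ makes $\pi(s_i)$ optimal at $s_i$ for all $i\le n$, then $R_n\to R$ pointwise.*

## 4 The IRL algorithm

We now return to general dynamics. Let $\psi:S\to\mathbb R^k$ be known features with $k\ge2$ and $|\psi|\le1$, and let $R_\theta=\theta\cdot\psi$. The expert is optimal for $R_{\theta^*}$, where $|\theta^*|=1$. We assume:

**(i)** $|P_af(s)-P_af(t)|\le L\|f\|_\infty\|s-t\|_\infty$ for all $a$, all bounded $f$ and all $s,t\in\Omega$.

Let $\Psi=(I-\gamma P_\pi)^{-1}\psi$ and
$$D(s,a,b)=P_a\Psi(s)-P_b\Psi(s)\in\mathbb R^k.$$
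If the expert switches from $a$ to $b$ at $s$, then $\theta^*\cdot D(s,a,b)=0$. Any $k-1$ independent equations of this kind determine the line through $\theta^*$. One strict preference then fixes the sign.

> **Algorithm 1: `SwitchingIRL`**
>
> **Input:** $\psi$, $\gamma$, $L$, accuracy $\varepsilon\in(0,1)$, confidence $\delta\in(0,1)$.
>
> 1. For each $j<k$, draw $s_j,t_j\sim\mu$ and a uniform $i_j\in\{1,2\}$. Overwrite coordinate $i_j$ of $t_j$ with that of $s_j$. Repeat the whole draw until $\pi(s_j)\ne\pi(t_j)$.
> 2. Draw $s_k\sim\mu$. Let $a_k=\pi(s_k)$, and let $b_k$ be the first other action.
> 3. For stages $m=1,2,\dots$, with $\zeta=2^{-m}$:
>    - For each $j<k$, bisect $[s_j,t_j]$, keeping a half whose endpoints have different actions, until $\|s_j-t_j\|_\infty\le\zeta/(2\sqrt kLH)$. Set $a_j=\pi(s_j)$ and $b_j=\pi(t_j)$.
>    - Let $D$ be the $k\times k$ matrix with rows $D(s_j,a_j,b_j)$. Form an estimate $\hat D$ by averaging, for each of the $2k$ vectors $P_{a_j}\Psi(s_j)$ and $P_{b_j}\Psi(s_j)$, the discounted features of $\lceil96kH^2\zeta^{-2}\log(4km^2/\delta)\rceil$ rollouts of length $\lceil H\log(4\sqrt kH/\zeta)\rceil$.
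>    - Stop if $\sigma_{\min}(\hat D)\ge4\zeta/\varepsilon$.
>
> **Output:** the unit vector $\hat\theta$ in the direction of $\hat D^{-1}(0,\dots,0,1)^\top$.

Bisection does not move the shared coordinate in Step 1. This keeps the switching states spread out, whatever the shape of the switching surface.

**Theorem 6.** *Assume (i) and $p(\pi)>0$. Step 1 makes at most $4k/p(\pi)$ queries in expectation. With probability at least $1-\delta$, both of the following hold.*

*(a) If the algorithm stops, then $|\hat\theta-\theta^*|\le\varepsilon$.*

*(b) Let $\kappa\in(0,1]$. If $\sigma_{\min}(D)\ge\kappa$ at the first stage with $\zeta\le\varepsilon\kappa/5$, then the algorithm stops after $\tilde O\big(k^2H^3/(\kappa\varepsilon)^2\big)$ further queries. The dependence on $L$ is logarithmic.*

Part (a) needs no genericity, and it gives $\|R_{\hat\theta}-R_{\theta^*}\|_\infty\le\varepsilon$. Hence, under *any* dynamics, a policy optimal for the learned reward is $2\varepsilon H$-optimal for the true reward from every state.

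**Corollary 7.** *Take a system (2) satisfying Lemma 3. Suppose that $1,\psi_1,\dots,\psi_k$ are linearly independent in $L^\infty$ and that $p(\pi)>0$. Then (i) holds for some $L$, and with probability at least $1-\delta$ Algorithm 1 stops with $|\hat\theta-\theta^*|\le\varepsilon$.*

## 5 Smoothed complexity

We next bound $\kappa$ after a small random perturbation of a given kernel $P$. Fix probability laws $\nu_1,\dots,\nu_K$ on $S$ and an integer $J$. Let $N=4J|A|$, and let $\chi(s,a)\in\mathbb R^N$ be the unit vector with entries
$$\frac{\mathbf 1\{a=a'\}}{\sqrt{2J}}\cos(\pi js_i),\qquad\frac{\mathbf 1\{a=a'\}}{\sqrt{2J}}\sin(\pi js_i),\qquad a'\in A,\ i\in\{1,2\},\ 0\le j<J.$$
Here $s_i$ is a coordinate of $s$, and inside trigonometric functions $\pi$ is the number. For $W\in\mathbb R^{K\times N}$ with $\|W\|_F\le1$, put
$$P^W_a(\cdot|s)=(1-\sigma)P_a(\cdot|s)+\sigma\sum_{l=1}^K\frac{1+x_l-\bar x}{K}\,\nu_l,\qquad x=W\chi(s,a),\tag{3}$$
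where $\bar x$ is the mean entry of $x$. Since $|x_l-\bar x|\le1$, this is a Markov kernel. With probability $\sigma$, the system jumps according to one of the laws $\nu_l$, with weights that vary smoothly with the state.

We use two further conditions.

**(ii)** There is a measure $\omega$ on $\mathbb R$, of total mass $C$, that is an upper bound for the law of the first coordinate, and of the second coordinate, under every $P_a(\cdot|s)$.

**(iii)** There is $\lambda\in(0,1]$ such that, for every $W$, every policy and every $\theta$, the value $V$ of that policy for $R_\theta$ under $P^W$ satisfies $\max_{l,l'}|\int V\,d\nu_l-\int V\,d\nu_{l'}|\ge\lambda|\theta|$.

**Theorem 8.** *Let $P$ satisfy (i) and (ii), and let the laws $\nu_l$ satisfy (iii). Fix $\theta^*$, numbers $\sigma,p,\delta,\varepsilon\in(0,1)$, and $J\ge4k^2H(C+5)/(p\delta)$. Draw $W$ uniformly from the Frobenius unit ball. Let $\pi$ be optimal for $R_{\theta^*}$ under $P^W$, with ties broken by a fixed order. Run Algorithm 1 on $P^W$ with Lipschitz constant $L+4J$.*

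*With probability at least $1-9\delta$, either $p(\pi)<p$, or the algorithm returns $\hat\theta$ with $|\hat\theta-\theta^*|\le\varepsilon$ after $\tilde O\big(k^2H^3/(\kappa\varepsilon)^2\big)$ queries, where*
$$\kappa=\frac{1}{2^{21}k^8|A|^2H^7}\left(\frac{\sigma\lambda\delta}{8JK^2|A|}\right)^4.$$

The dimension does not appear in this bound, and the algorithm knows neither $W$ nor the $\nu_l$.

The difficulty is that the expert responds to the perturbation. Its policy, and hence every row of $D$, depends on $W$, possibly discontinuously. We show that the policy is constant along affine slices of codimension $N$ in the space of matrices $W$. A change of variables with small volume distortion straightens these slices. Within a slice, the switching equations form a fixed matrix plus random noise, up to a second-order error.

**Instantiation.** Condition (iii) says that the jumps can distinguish the rewards in the class. It can always be arranged for nondegenerate features.

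**Lemma 9.** *(a) Suppose $\operatorname{Cov}_\mu(\psi)\succeq\lambda_\psi^2I$. There are states $z_0,\dots,z_k$, depending only on $\psi$, such that for every $P$ the laws $\delta_{z_i}$ and $P_a(\cdot|z_i)$, $a\in A$, satisfy (iii) with $\lambda=\lambda_\psi/(4k)$.*

*(b) Let $S=\Omega$, let $1,\phi_1,\dots,\phi_k$ be orthonormal in $L^2(\mu)$ with $|\phi_i|\le B$, and let $\psi=\phi/(B\sqrt k)$. Suppose that every $P_a(\cdot|s)$ has a density in their span. Then $\mu$ and the laws $(1+\phi_i/B)\mu$ satisfy (iii) with $\lambda=1/(2B^3k^{3/2})$.*

Part (b) covers the truncated series model of [5] in any dimension. There the random part of (3) is small noise added to the coefficients of the transition density. Part (a) needs no structure at all.

## 6 IRL in $d$ dimensions

Conditions (i) and (ii) themselves follow from a little noise. Let $P$ be any kernel on $\Omega$. Add independent uniform noise from $[-\sigma,\sigma]^d$ to the state before and after each transition, clipping to $\Omega$. Then apply (3) with a uniform $W$, the laws of Lemma 9(a), $C=2+1/\sigma$, and the least admissible $J$. Call the result the *$\sigma$-smoothing* of $P$.

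**Corollary 10.** *Let $P$ be an arbitrary kernel on $[-1,1]^d$, let $\operatorname{Cov}_\mu(\psi)\succeq\lambda_\psi^2I$, and fix $\theta^*$. Let $\pi$ be optimal in the $\sigma$-smoothing of $P$, with ties broken by a fixed order. With probability at least $1-9\delta$, either $p(\pi)<p$, or Algorithm 1 recovers $\theta^*$ to accuracy $\varepsilon$ using*
$$\operatorname{poly}\!\Big(k,|A|,H,\tfrac1{\lambda_\psi},\tfrac1\sigma,\tfrac1p,\tfrac1\delta\Big)\cdot\frac{\operatorname{polylog}(d/\varepsilon)}{\varepsilon^2}$$
*queries. The number of arithmetic operations and feature evaluations is polynomial in this quantity and $d$.*

Smoothing changes the kernel, but it does not give it a compact description. For example, every finite MDP with $2^d$ states can be placed on the points $\{\pm\frac12\}^d$, with a kernel and a reward that are constant on orthants. For $\sigma<1/4$, its smoothing differs from the original MDP only through the rare jumps.

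Dexter et al. expected the general $d$-dimensional problem to have exponential cost. In the worst case they were right.

**Theorem 11.** *For every $d\ge2$ and $\gamma$, there is a family of MDPs on $\Omega$ with $k=|A|=2$, $L=1$, $C=2$ and $p(\pi)=1/2$ such that any algorithm achieving $|\hat\theta-\theta^*|\le1/2$ with probability $3/4$ on every member needs at least $2^{d-2}$ queries. The same bound holds for finding any reward that makes a given constant policy strictly optimal, even when a linear reward does so with constant margin.*

## 7 Discussion

In a finite MDP, a deterministic policy imposes finitely many inequalities on the reward. In a continuous state space of dimension at least two, a switching policy also imposes a continuum of equations. We have shown that these equations generically determine the reward. After smoothing, $k-1$ of them can be found and solved at polynomial cost.

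The results have limits. The expert must be exactly optimal for the perturbed system. Theorem 4 gives no rate, and its use of analytic continuation suggests that nonparametric recovery can be very unstable. Theorem 8 perturbs by rare jumps, fixes the reward before the perturbation is drawn, and has large exponents that we have not optimized. It remains open whether a polynomial bound holds when only the drift and noise level are perturbed, or when the learner sees only passive trajectories.

## A Proofs of lemmas and theorems

### A.1 Proof of Lemma 2

Write $U=U_V$ and $U'=U_{V'}$. The Gaussian integral extends holomorphically to complex $u$ and small imaginary $h$, so $U$ is real analytic. It satisfies the heat equation
$$\partial_hU=\tfrac12e^h\Delta_uU.\tag{4}$$
Also, $U(\cdot,h)\to V$ a.e. as $h\to-\infty$. Thus $U$ determines $V$ a.e.

We use an elementary fact. If $g\not\equiv0$ is analytic on a connected analytic manifold, its zeros are covered by countably many connected analytic hypersurfaces. Indeed, $g$ vanishes to finite order at each zero. In a chart, each zero therefore lies in one of the hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$.

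Applying this to $g(x,y)=U(x)-U(y)$ proves (a).

For (b), let $g'(x,y)=U'(x)-U'(y)$, and let $M$ be one of the connected hypersurfaces from (a). It suffices to show that $g^2+g'^2\not\equiv0$ on $M$, because we can then apply the fact again inside $M$.

Suppose that $g$ and $g'$ both vanish on $M$. Their gradients are normal to $M$, hence linearly dependent. So $\nabla U$ and $\nabla U'$ are linearly dependent at $x$ and at $y$ whenever $(x,y)\in M$. Locally $M$ is the graph of one coordinate over the others, so one of its two projections to $\mathbb R^{d+1}$ contains an open set $O$.

The gradient $\nabla_uU$ cannot vanish throughout $O$. Otherwise (4) and analyticity would make $U$ constant. Shrink $O$ so that $\nabla_uU\ne0$ on it. Taking $U$ as a local coordinate and shrinking again, we get $U'=\varphi(U)$ on $O$ for a smooth $\varphi$. By (4),
$$0=\partial_hU'-\tfrac12e^h\Delta_uU'=-\tfrac12e^h\varphi''(U)\,|\nabla_uU|^2.$$
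So $\varphi$ is affine. Then $U'=c_1U+c_0$ on $O$, and everywhere by analyticity. Hence $V'=c_1V+c_0$ a.e., a contradiction. ∎

### A.2 Proof of Lemma 3

The proof compares the small metric entropy of analytic functions [11] with the large number of independent variables in (2).

**Reduction to countably many families.** Locally, $M$ is a graph $x'=\varphi(x'')$, where $x'$ consists of $q$ of the coordinates. So $M$ is covered by countably many graphs of the following form. The domain is a closed cube $Q$ with rational center $c$ and rational half-side $\rho$, and
$$\varphi(c+\rho u)=\sum_\alpha c_\alpha u^\alpha,\qquad|c_\alpha|\le C_0\,4^{-|\alpha|},$$
for an integer $C_0$. Such a graph lies in the zero set of $G(x)=x'-\varphi(\operatorname{proj}_Qx'')$.

Fix the coordinates, $Q$ and $C_0$, and let $\mathcal G$ be the resulting family of maps $G$. Fix also a unit lattice cube $Q_0\subset\mathbb R^d$. There are countably many such choices. It therefore suffices to show that, almost surely, the zero set of $G\circ F$ in $Q_0$ is $\mathcal H^{d-q+1}$-null for all $G\in\mathcal G$.

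We use three properties, with all distances in the maximum norm.

- The maps $G\circ F$ have a common deterministic Lipschitz constant $\ell$ on $Q_0$.
- The family $\mathcal G$ contains a uniform $\eta$-net of log-cardinality $O(\log^{\bar d+1}(1/\eta))$. To see this, truncate the series at degree $O(\log(1/\eta))$ and round the coefficients.
- If $\xi$ is uniform on $[-1,1]^{\bar d}$, then $\Pr[\|G(x+t\xi)\|_\infty\le\eta]\le(\eta/t)^q$. To see this, condition on $\xi''$.

**One scale.** Fix a large $n$ and let $\eta=2^{-n^3}$. Divide $Q_0$ into *cells* $2^{-n}(z+[0,1]^d)$, and divide these into *small cubes* of side $\eta$. Fix $G$ in the $\eta$-net. Call a small cube *marked* if $\|G\circ F\|_\infty\le(\ell+1)\eta$ at its center. Call a cell *crowded* if it contains more than $\eta^{q-d-1/2}$ marked cubes.

Color the cells by $z\bmod2$. Fix one color, and condition on all variables in (2) except the $\xi_{n,z}$ of that color. On a cell $z$ of that color, $F$ equals a fixed function plus $\sigma e^{-n^2}\xi_{n,z}$. These cells are therefore conditionally independent. For large $n$, the expected number of marked cubes in each is at most
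$$\eta^{-d}\big((\ell+1)\eta e^{n^2}/\sigma\big)^q\le\eta^{q-d-1/4}.$$
Each is thus crowded with probability at most $\eta^{1/4}$. With $m=n^{3\bar d+4}$, the probability that at least $m$ of them are crowded is at most $(2^{nd}\eta^{1/4})^m\le e^{-m}$.

**All scales.** The net has $\exp(O(n^{3\bar d+3}))$ elements. By a union bound and the Borel–Cantelli lemma, almost surely, for all large $n$, every net element has at most $2^dm$ crowded cells.

Now take any $G\in\mathcal G$. A small cube containing a zero of $G\circ F$ is marked for the nearest net element. So the zero set is covered by $2^dm$ cells and $2^{nd}\eta^{q-d-1/2}$ small cubes. Because $d\ge2$, we have $d-q+1\ge1$. The sum of the side lengths raised to the power $d-q+1$ is therefore at most
$$2^dm\,2^{-n}+2^{nd}\eta^{1/2}\longrightarrow0.\qquad∎$$

### A.3 Proofs of Theorem 4 and Corollary 5

We have $P_aV=U_V\circ(f_a,h_a)$, which is continuous. Preimages under the coordinate projections $\mathbb R^{\bar d}\to\mathbb R^{2(d+1)}$ preserve codimension. Hence, on the event of Lemma 3, Lemma 2 gives the following for all $a\ne b$ and all bounded $V,V'$.

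**(P1)** If $V$ is not a.e. constant, then $\{P_aV=P_bV\}$ is Lebesgue-null.

**(P2)** If $1,V,V'$ are linearly independent, then $\{P_aV=P_bV,\ P_aV'=P_bV'\}$ is $\mathcal H^{d-1}$-null.

**Theorem 4.** Let $V,V'$ be the optimal values of $R,R'$. By (1), neither is a.e. constant. Suppose that $1,V,V'$ are linearly independent. Let $T$ be the union of the sets in (P2) over all $a\ne b$. It is closed and $\mathcal H^{d-1}$-null.

The set $B\setminus T$ is connected. Indeed, take two points $s,t$ in it. The projection of $T$ along $t-s$ is null in $\mathbb R^{d-1}$, so almost every small translate of $[s,t]$ misses $T$. The endpoints of the translate lie in small balls around $s$ and $t$ that also miss $T$.

Let $B_a$ be the set of states in $B$ where $a$ is optimal under both rewards. These sets are closed in $B$ and cover almost all of it, so they cover $B$. They are disjoint outside $T$. By connectedness, one of them contains $B\setminus T$ and the others lie in $T$. Then $\pi$ is a.e. constant, a contradiction.

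So $V'=c_1V+c_0$ a.e., with $c_1\ne0$, and $P_aV'=c_1P_aV+c_0$ everywhere. If $c_1<0$, then $\pi(s)$ both maximizes and minimizes $P_aV(s)$ for a.e. $s\in B$, contradicting (P1). Thus $c_1>0$, and (1) gives $R'=c_1R+(1-\gamma)c_0$ a.e. ∎

**Corollary 5.** Let $R'\in\mathcal R$ be a subsequential limit of $R_n$. Each step of value iteration preserves bounded pointwise convergence, and value iteration converges at a uniform rate. So the optimal values converge along the subsequence, and $R'$ makes every observed action optimal.

By (P1), the set where $R$ has a unique optimal action is open and has full measure. On this set $\pi$ is locally constant. By density and continuity, $\pi$ is optimal for $R'$ on its intersection with $B$. Theorem 4 gives $R'=R$. Since this holds for every subsequential limit, $R_n\to R$. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

**Step 1 of the algorithm.** Let $s,t\sim\mu$ be independent. Let $u$ take its first coordinate from $s$, its second from $t$, and the others uniformly at random. The pairs $(s,u)$ and $(t,u)$ have the laws of a draw with $i_j=1$ and $i_j=2$, respectively. If $\pi(s)\ne\pi(t)$, one of these pairs has different actions. So a draw succeeds with probability at least $p(\pi)/2$, which gives the bound on Step 1.

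Let $\tau_j$ be the value of the shared coordinate in the accepted draw. The same bound shows that
$$(i_j,\tau_j)\text{ has density at most }2/p(\pi)\text{ relative to the uniform law on }\{1,2\}\times[-1,1].\tag{5}$$

**Estimation error.** The discounted features of a rollout have norm at most $H$, and truncation causes bias at most $\zeta/(4\sqrt k)$. By the second-moment bound and McDiarmid's inequality, an average of $n$ rollouts is within $Hn^{-1/2}(1+\sqrt{2\log(1/\delta')})$ of its mean, except with probability $\delta'$. For $\delta'=\delta/(4km^2)$ and the stated $n$, this is at most $\zeta/(4\sqrt k)$. By a union bound, with probability at least $1-\delta$ we have $\|\hat D-D\|\le\zeta$ at every stage. Assume this event.

**Correctness.** For $j<k$, the function $s\mapsto\theta^*\cdot D(s,a_j,b_j)$ is $2LH$-Lipschitz. It is nonnegative at $s_j$ and nonpositive at $t_j$, so its value at $s_j$ lies in $[0,\zeta/\sqrt k]$. Therefore
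$$D\theta^*=(\rho,g)^\top,\qquad\rho\in\mathbb R^{k-1},\quad|\rho|\le\zeta,\quad g\ge0.\tag{6}$$
When the algorithm stops,
$$\big|\theta^*-g\hat D^{-1}(0,\dots,0,1)^\top\big|\le2\zeta/\sigma_{\min}(\hat D)\le\varepsilon/2.$$
Hence $g>0$, and normalization at most doubles the error. This proves (a).

Under the hypothesis of (b), $\sigma_{\min}(\hat D)\ge\kappa-\zeta\ge4\zeta/\varepsilon$, so the algorithm stops by that stage. Rollouts cost $\tilde O(k^2H^3/\zeta^2)$ queries in total, and bisection costs $\tilde O(k)$. ∎

**Corollary 7.** Gaussian laws are locally Lipschitz in their parameters in total variation, which gives (i). Let $V_\theta=\theta\cdot\Psi$. Since $R_\theta=V_\theta-\gamma P_\pi V_\theta$, the functions $1,V_{\theta^*},V_\theta$ are linearly independent whenever $\theta\notin\mathbb R\theta^*$.

Continue the bisections forever. Segment $j$ shrinks to a point $s_j^\infty$. At all late stages, $a_j$ and $b_j$ are both optimal at $s_j^\infty$. So row $j$ has finitely many possible limits, all orthogonal to $\theta^*$. We show by induction that, almost surely, every choice of limits for rows $1,\dots,j$ is linearly independent, for each $j<k$.

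Given a choice for the earlier rows, pick $\theta\notin\mathbb R\theta^*$ orthogonal to them. In a draw of Step 1, $s_j$ has a density conditionally on $t_j-s_j$. By the projection argument of A.3, the segment almost surely misses the null sets (P2) of $V_{\theta^*},V_\theta$. So no limit of row $j$ is orthogonal to $\theta$. This completes the induction.

By (P1), row $k$ is almost surely not orthogonal to $\theta^*$. Hence $\liminf_m\sigma_{\min}(D)>0$, and Theorem 6 applies. ∎

### A.5 Proof of Theorem 8

**Notation.** For bounded $f$, let $\Lambda f\in\mathbb R^K$ have entries $\frac\sigma K\int f\,d(\nu_l-\bar\nu)$, where $\bar\nu$ is the average of the $\nu_l$. By (3),
$$P^{W+E}_af(s)=P^W_af(s)+\langle\Lambda f,\,E\chi(s,a)\rangle,\qquad|\Lambda f|\le\|f\|_\infty.\tag{7}$$
Since $\chi(\cdot,a)$ is $4J$-Lipschitz, every $P^W$ satisfies (i) with constant $L+4J$. Since the jump weights are at most $2/K$, all $P^W$ satisfy (ii) with one measure $\omega'$ of mass $C+4$. By (iii), the value $V$ of any policy for $R_\theta$ under any $P^W$ satisfies
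$$|\Lambda V|\ge\lambda_0|\theta|,\qquad\lambda_0=\sigma\lambda/(2K).\tag{8}$$
Put
$$n=KN,\qquad r=\frac{\lambda_0\delta}{64k^3H^3n},\qquad\kappa_1=\frac{\lambda_0\delta r}{8k^2n},\qquad\kappa_2=\frac{\lambda_0\delta r}{8|A|^2n}.$$
Then $\kappa=\kappa_1\kappa_2/(8H)$. We study $D$ at the first stage with $\zeta\le\varepsilon\kappa/5$, continuing the bisections even if the algorithm has stopped. The triples $(s_j,a_j,b_j)$ depend only on $\pi$ and on the random draws in Steps 1 and 2 of the algorithm, which we call the *seed*.

**Two tools.** The first is a small-ball bound. Let $\mathbb B$ be the ball of radius $r$ in $\mathbb R^{K\times N}\cong\mathbb R^n$. It contains the double cone over its equator, so its volume is at least $2r/n$ times the equator's. Hence:

**(F)** A subset of $\mathbb B$ that meets every line in a given direction in length at most $t$ has uniform probability at most $nt/(2r)$.

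The second is the normalized Fejér kernel
$$\Phi(x)=\frac1J+\sum_{j=1}^{J-1}\frac{2(J-j)}{J^2}\cos(\pi jx).$$
It is nonnegative and $2$-periodic, with $\Phi(0)=1$ and mean $1/J$. Its coefficients sum to $1$ and are at most $2/J$. So for any $i\in\{1,2\}$, $\tau$ and $a$, there is $c\in\mathbb R^N$ with $|c|\le2$ and
$$c\cdot\chi(s,a')=\Phi(s^{(i)}-\tau)\,\mathbf 1\{a'=a\},$$
where $s^{(i)}$ is the $i$-th coordinate of $s$. Call $c$ the *bump at $(i,\tau,a)$*.

For a policy $\pi'$, write $\chi_{\pi'}(s)=\chi(s,\pi'(s))$. Condition (ii) applies at every time step, so for all $W$, $\pi'$ and $a'$,
$$0\le\gamma P^W_{a'}(I-\gamma P^W_{\pi'})^{-1}(c\cdot\chi_{\pi'})\le w(\tau):=H\int\Phi(x-\tau)\,\omega'(dx).\tag{9}$$
The mean of $w$ over $[-1,1]$ is $H(C+4)/J$.

**Step 1: localization.** Replace $W$ by $W_0+E$, where $W_0$ is uniform on the ball of radius $1-r$ and $E$ is independent and uniform on $\mathbb B$. The new law is supported in the unit ball, with density at most $(1-r)^{-n}$ times the old one. So the total variation distance is at most $nr\le\delta$. From now on, fix $W_0$ and write $\mathsf P^E=P^{W_0+E}$.

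**Step 2: slices on which the expert is constant.** For $y\in\mathbb R^N$ with $|y|\le r$, define
$$T_yV=R_{\theta^*}+\gamma\max_a\big[\mathsf P^0_aV+|\Lambda V|\;y\cdot\chi(\cdot,a)\big].$$
This is a sup-norm contraction with modulus $\gamma(1+r)\le1-1/(2H)$. Let $V_y$ be its fixed point. If $\Lambda V_y=0$, then $V_y$ would be the optimal value under $\mathsf P^0$, contradicting (8). So we may set $e_y=\Lambda V_y/|\Lambda V_y|$.

Suppose that $E\in\mathbb B$ and $E^\top e_y=y$. By (7),
$$\mathsf P^E_aV_y=\mathsf P^0_aV_y+|\Lambda V_y|\;y\cdot\chi(\cdot,a).$$
Thus $V_y$ is the optimal value under $\mathsf P^E$, and the expert's policy is a function $\pi_y$ of $y$ alone.

Every $E\in\mathbb B$ lies in such a slice. If $V$ is its optimal value, set $y=E^\top\Lambda V/|\Lambda V|$. Then $T_yV=V$, so $V=V_y$ and $E^\top e_y=y$.

The contraction property gives
$$\|V_y-V_{y'}\|_\infty\le2H\|T_yV_y-T_{y'}V_y\|_\infty\le2H|\Lambda V_y|\,|y-y'|.$$
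Therefore
$$|e_y-e_{y'}|\le4H|y-y'|,\qquad\text{and in particular}\quad\langle e_y,e_0\rangle\ge\tfrac12.\tag{10}$$

**Step 3: straightening the slices.** Let $v_y$ be the unit vector along $e_0+e_y$, and let $O_y=2v_yv_y^\top-I$. This is a symmetric orthogonal matrix that exchanges $e_0$ and $e_y$. By (10), $\|O_y-O_{y'}\|\le32H|y-y'|$. Define
$$\Gamma(G)=O_yG,\qquad y=G^\top e_0,\qquad G\in\mathbb B.$$
Then $\Gamma(G)^\top e_y=y$, and $\Gamma$ is $(1+32Hr)$-Lipschitz in the Frobenius norm. It maps $\mathbb B$ onto $\mathbb B$, since $E^\top e_y=y$ implies $E=\Gamma(O_yE)$.

An $\ell$-Lipschitz map of $\mathbb R^n$ increases volume by a factor of at most $\ell^n$, and $(1+32Hr)^n\le2$. Each set $\mathcal E\subseteq\mathbb B$ is the image of $\Gamma^{-1}(\mathcal E)$. So, for $G$ uniform on $\mathbb B$,
$$\Pr[E\in\mathcal E]\le2\Pr[\Gamma(G)\in\mathcal E].\tag{11}$$

In Steps 4 to 6 we take $E=\Gamma(G)$. Then
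$$E=e_yy^\top+Y,\qquad Y=O_y(G-e_0y^\top),\qquad Y^\top e_y=0.$$
The policy $\pi=\pi_y$ does not depend on $Y$. Given $y$, the matrix $Y$ is a linear isometric image of the remaining coordinates of $G$.

**Step 4: linearization.** Let $\bar P=\mathsf P^{e_yy^\top}$. Let $V_\theta$ and $\bar V_\theta$ be the values of $\pi$ for $R_\theta$ under $\mathsf P^E$ and $\bar P$. Set $u_\theta=Y^\top\Lambda V_\theta$. By (7),
$$V_\theta-\bar V_\theta=\gamma(I-\gamma\bar P_\pi)^{-1}(u_\theta\cdot\chi_\pi).$$
Hence, for $j<k$,
$$\theta\cdot D(s_j,a_j,b_j)=(\bar P_{a_j}-\bar P_{b_j})\bar V_\theta(s_j)+x_j\cdot u_\theta,$$
where
$$x_j=\chi(s_j,a_j)-\chi(s_j,b_j)+\gamma(\bar P_{a_j}-\bar P_{b_j})(I-\gamma\bar P_\pi)^{-1}\chi_\pi(s_j),\qquad|x_j|\le2H.$$

Let $M\theta$ be the projection of $\Lambda\bar V_\theta$ onto $e_y^\perp$. We have $|u_\theta|\le rH|\theta|$, so $\|V_\theta-\bar V_\theta\|_\infty\le rH^2|\theta|$. It follows that $|u_\theta-Y^\top M\theta|\le r^2H^2|\theta|$.

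Restrict $\theta$ to the orthogonal complement of $\theta^*$. Let $D_\perp$ be the square matrix given by the first $k-1$ rows of $D$ on this subspace. Let $X$ have rows $x_1,\dots,x_{k-1}$. We have shown that
$$\|D_\perp-\bar D-XY^\top M\|\le2\sqrt k\,H^3r^2\le\kappa_1,\tag{12}$$
where $\bar D$, $X$ and $M$ depend only on $y$ and the seed.

By Step 2, $\bar V_{\theta^*}=V_y$, so $\Lambda\bar V_{\theta^*}$ is a nonzero multiple of $e_y$. Hence $M\theta=\Lambda\bar V_{\theta-t\theta^*}$ for some scalar $t$. By (8),
$$|M\theta|\ge\lambda_0|\theta-t\theta^*|\ge\lambda_0|\theta|\qquad\text{for }\theta\perp\theta^*.\tag{13}$$

**Step 5: $X$ is well conditioned.** Fix $y$ with $p(\pi_y)\ge p$. Let $\mathsf C$ be the $N\times(k-1)$ matrix whose column $l$ is the bump at $(i_l,\tau_l,a_l)$. Bisection preserves the shared coordinate, so $s_l^{(i_l)}=\tau_l$. By (9),
$$|(X\mathsf C-I)_{jl}|\le w(\tau_l)+\mathbf 1\{j\ne l\}\,\Phi\big(s_j^{(i_l)}-\tau_l\big).$$
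For $j\ne l$, the state $s_j$ is independent of $(i_l,\tau_l)$. Taking the expectation over the seed and using (5),
$$\mathbb E\|X\mathsf C-I\|\le k^2\cdot\frac2p\cdot\frac{H(C+4)+1}{J}\le\frac\delta2.$$
So $\|X\mathsf C-I\|\le1/2$, except with probability $\delta$. Since $\|\mathsf C\|\le2\sqrt k$, this implies
$$\sigma_{\min}(X)\ge1/(4\sqrt k).\tag{14}$$

**Step 6: $D_\perp$ is well conditioned.** Fix the seed, and consider those $y$ with $p(\pi_y)\ge p$ for which (14) holds. Write $X=X_0Q_1^\top$ and $M=Q_2M_0$. Here $X_0$ and $M_0$ are invertible square matrices, $Q_1$ and $Q_2$ have orthonormal columns, and $Q_2^\top e_y=0$. Then
$$\bar D+XY^\top M=X_0(Z_0+Z)M_0,\qquad Z=Q_1^\top Y^\top Q_2,$$
where $Z_0$ depends only on $y$. The entries of $Z$ are coordinates of $Y$ in an orthonormal system.

We apply the standard row-distance argument, in the spirit of [21]. Rotating one block of coordinates, by a rotation that depends only on the other coordinates, preserves the uniform law on $\mathbb B$. So we may treat $y$ and the entries of $Z$ as distinct coordinates of $G$.

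For each $j$, take a unit vector orthogonal to all rows of $Z_0+Z$ except row $j$. After another such rotation, (F) shows that the component of row $j$ along this vector lies in $[-t,t]$ with probability at most $nt/r$. Take $t=\delta r/(kn)$. Except with probability $\delta$, every row is at distance at least $t$ from the span of the others.

The reciprocals of these distances are the norms of the columns of $(Z_0+Z)^{-1}$. So $\sigma_{\min}(Z_0+Z)\ge t/\sqrt k$. Together with (12), (13) and (14), this gives
$$\sigma_{\min}(D_\perp)\ge\frac1{4\sqrt k}\cdot\frac{\delta r}{k^{3/2}n}\cdot\lambda_0-\kappa_1=\kappa_1.$$
Now apply (11) for each seed. For $E$ uniform on $\mathbb B$,
$$\Pr\big[p(\pi)\ge p\text{ and }\sigma_{\min}(D_\perp)<\kappa_1\big]\le4\delta.\tag{15}$$

**Step 7: the last row.** Let $\tau$ be the first coordinate of $s_k$. By Markov's inequality, $w(\tau)\le1/2$ except with probability $\delta$. Fix such an $s_k$ and two actions $a\ne b$. Let $c$ be the bump at $(1,\tau,a)$. Define $g(E)=(\mathsf P^E_a-\mathsf P^E_b)V(s_k)$, where $V$ is the optimal value under $\mathsf P^E$.

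Suppose that $E$ and $E'=E+te_0c^\top$ both lie in $\mathbb B$, with $t>0$. Let $V'$ and $\pi'$ be optimal under $\mathsf P^{E'}$. Put $\alpha=t\langle\Lambda V,e_0\rangle$. By (8) and (10), $\alpha\ge t\lambda_0/2$. By (7),
$$\mathsf P^{E'}_{a'}V=\mathsf P^E_{a'}V+\alpha\,c\cdot\chi(\cdot,a'),$$
and the last term is nonnegative. Monotonicity of the Bellman operator gives $V'\ge V$. Evaluating both Bellman equations at $\pi'$ gives
$$V'-V\le\gamma\mathsf P^{E'}_{\pi'}(V'-V)+\gamma\alpha\,c\cdot\chi_{\pi'}.$$
Iterating and using (9), we obtain $0\le\mathsf P^{E'}_{a'}(V'-V)\le\alpha/2$ for every $a'$. Therefore
$$g(E')-g(E)=\alpha+(\mathsf P^{E'}_a-\mathsf P^{E'}_b)(V'-V)(s_k)\ge\alpha/2\ge t\lambda_0/4.$$

Since $|c|\le2$, the set $\{|g|\le\kappa_2\}$ meets each line in direction $e_0c^\top$ in length at most $16\kappa_2/\lambda_0$. By (F), it has probability at most $\delta/|A|^2$. Take a union bound over pairs of actions, and recall that $a_k$ is optimal at $s_k$. Except with total probability $2\delta$,
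$$\theta^*\cdot D(s_k,a_k,b_k)\ge\kappa_2.\tag{16}$$

**Step 8: conclusion.** In an orthonormal basis ending with $\theta^*$, equation (6) gives
$$D=\begin{pmatrix}D_\perp&\rho\\ z^\top&g\end{pmatrix},\qquad|\rho|\le\zeta,\quad|z|\le2H.$$
By Step 1, (15) and (16), outside an event of probability $7\delta$, either $p(\pi)<p$ or both $\sigma_{\min}(D_\perp)\ge\kappa_1$ and $g\ge\kappa_2$. In the second case, replacing $\rho$ by $0$ gives a block-triangular matrix whose inverse has norm at most
$$\frac1{\kappa_1}+\frac1{\kappa_2}+\frac{2H}{\kappa_1\kappa_2}\le\frac1{2\kappa}.$$
Hence $\sigma_{\min}(D)\ge2\kappa-\zeta\ge\kappa$.

Theorem 6 adds failure probability $\delta$. When $p(\pi)\ge p$, Markov's inequality bounds the cost of Step 1 of the algorithm by $4k/(p\delta)\le J\le1/\kappa$, except with probability $\delta$. The total failure probability is at most $9\delta$. ∎

### A.6 Proofs of Lemma 9 and Corollary 10

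Let $V$ be as in (iii), let $\pi'$ be the policy, and write $\operatorname{osc}=\max_{l,l'}|\int V\,d\nu_l-\int V\,d\nu_{l'}|$.

**Lemma 9(a).** Fix $z_0\in\Omega$. The vectors $\psi(s)-\psi(z_0)$, $s\in\Omega$, are bounded and span $\mathbb R^k$. Choose $k$ of them, at states $z_1,\dots,z_k$, whose absolute determinant is at least half the supremum. By Cramer's rule, every other one is a combination of these with coefficients at most $2$ in absolute value. So
$$\lambda_\psi|\theta|\le\sup_{s\in\Omega}|R_\theta(s)-R_\theta(z_0)|\le2k\max_i|R_\theta(z_i)-R_\theta(z_0)|.$$
Now $R_\theta(z_i)=V(z_i)-\gamma P^W_{\pi'}V(z_i)$, and $P^W_{\pi'}(\cdot|z_i)$ is a convex combination of the $\nu_l$. Hence $|R_\theta(z_i)-R_\theta(z_0)|\le2\operatorname{osc}$, which proves the claim.

**Lemma 9(b).** Let $v=\int V\phi\,d\mu$. Then $|v|\le B\sqrt k\operatorname{osc}$. The density of $P^W_a(\cdot|s)$ is $1+z\cdot\phi$, where $z=P^W_a\phi(s)$ has norm at most $B\sqrt k$. So $|P^W_{\pi'}V-\int V\,d\mu|\le B\sqrt k|v|$. Integrate $R_\theta=V-\gamma P^W_{\pi'}V$ against $\phi$ and apply Bessel's inequality. This gives $|\theta|/(B\sqrt k)\le(1+B\sqrt k)|v|$. Since $B\ge1$, we get $|\theta|\le2B^3k^{3/2}\operatorname{osc}$. ∎

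**Corollary 10.** The uniform laws on $s+[-\sigma,\sigma]^d$ and $t+[-\sigma,\sigma]^d$ are at $L^1$ distance at most $d\|s-t\|_\infty/\sigma$. So the noise before the transition gives (i) with $L=d/\sigma$. The noise after the transition gives (ii) with
$$\omega=\delta_{-1}+\delta_1+\frac1{2\sigma}\operatorname{Leb}|_{[-1,1]},$$
which has mass $2+1/\sigma$. Apply Lemma 9(a) and Theorem 8 with $K=(k+1)(|A|+1)$. ∎

### A.7 Proof of Theorem 11

In this proof, subscripts on $s$ and $s'$ denote coordinates. Let $A=\{\pm1\}$ and $\psi(s)=(s_1,s_2)/\sqrt2$. For $z\in\{\pm\frac12\}^d$, let $b_z(s)=\max\{0,1-2\|s-z\|_\infty\}$. The $2^d$ sets $\{b_z>0\}$ are disjoint.

For $\rho\in\{\pm1\}$, the instance $(z,\rho)$ has $\theta^*=(1,\rho)/\sqrt2$. Its transition density relative to $\mu$ is
$$1+\frac a4\Big[\big(s_1-b_z(s)\big)s_1'+\rho\,b_z(s)\,s_2'\Big].\tag{17}$$
This density lies in $[1/4,7/4]$, and conditions (i) and (ii) hold with $L=1$ and $C=2$.

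Direct integration gives $P_aR_{\theta^*}(s)=as_1/24$, while $P_a$ maps $|s_1|$ to a constant. So the optimal value is $R_{\theta^*}+\gamma|s_1|/24$ plus a constant. In every instance the expert plays $\operatorname{sign}(s_1)$, with a fixed choice at $0$. Thus $p(\pi)=1/2$, and policy queries reveal nothing about $(z,\rho)$.

Draw $(z,\rho)$ uniformly, and consider an algorithm that makes at most $n$ queries. Couple its run with a run on the kernel (17) with $b_z$ replaced by $0$. The second run is independent of $(z,\rho)$. The two runs agree unless the second one queries a state with $b_z>0$, which has probability at most $n2^{-d}$. So any guess of $\rho$ is correct with probability at most $1/2+n2^{-d}$. An estimate with error at most $1/2$ determines $\rho$. Hence $n\ge2^{d-2}$.

For the second claim, replace $s_1$ by $1/2$ in (17). Then $R_{\theta^*}$ makes $\pi\equiv1$ optimal, with $(P_1-P_{-1})V\equiv1/24$. Let $R$ be any bounded reward making $\pi$ strictly optimal. Let $V$ be its value, and let $v_i=\int Vs_i\,d\mu$.

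Strict optimality at a state with $b_z=0$ gives $v_1>0$. Strict optimality at $z$ gives $\rho v_2>v_1/2$. Hence $|\rho v_2-v_1|\le|v_2|$, and
$$\int Rs_2\,d\mu=v_2-\frac\gamma4(\rho v_2-v_1)\int b_zs_2\,d\mu$$
has sign $\rho$. So $R$ determines $\rho$, and the same coupling argument applies. ∎
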